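# On Strong Fuzzy Optimality Conditions over $L^p$ Spaces under Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral functional is minimized over $L^p$, $1<p<\infty$, subject to closed pointwise constraints and a nonpointwise constraint. The integrand is assumed only to be normal and to have a minorant of $p$th-order growth. We show that the fuzzy optimality conditions of Outrata and Römisch hold with a residual which is small in norm, and not just weakly, whenever the nonpointwise constraint is a closed pointwise condition on the conditional expectations with respect to finitely many nested σ-algebras. Neither convexity nor a constraint qualification is needed. An arbitrary closed constraint may be added; a weak error then appears only in its multiplier, so that the original theorem is a special case. For multistage stochastic programs whose integrand has an integrable lower bound, the norm estimate holds also for $p=1$ and $p=\infty$. A counterexample shows that the nesting cannot be omitted.

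**Key Words.** Normal integrands, proximal subgradients, strong fuzzy calculus, Fatou lemma, martingales, multistage programs, information constraints.

## 1. Introduction

In Ref. 1, Section 4, Outrata and Römisch study the problem

$$\min\ I_f[x]:=\int_\Omega f(s,x(s))\,\mu(ds),\tag{1a}$$

$$\text{s.t. } x(s)\in\Gamma(s),\quad\text{for a.e. } s\in\Omega,\tag{1b}$$

$$x\in C,\tag{1c}$$

where $C$ is a closed subset of $L^2(\Omega;\mathbb R^n)$ and $f$ satisfies a Lipschitz condition. Their Theorem 4.2 requires no constraint qualification. At points close to a local solution, it provides pointwise proximal subgradients $x_1^*$ of $f$, pointwise proximal normals $x_2^*$ to $\Gamma$, and a proximal normal $x_3^*$ to $C$ such that

$$0\in x_1^*+x_2^*+x_3^*+V,\tag{2}$$

where $V$ is a prescribed weak neighborhood of $0$. Relation (2) controls only finitely many linear functionals of the residual. As noted in Ref. 1, this prevents a passage to the limit. We ask when (2) can be replaced by

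$$\|x_1^*+x_2^*+x_3^*\|\le\varepsilon.\tag{3}$$

Estimates of type (3) are known for convex data in reflexive spaces (Ref. 2), and for nonconvex data under uniform lower semicontinuity or its relaxations (Refs. 3–6). For general lower semicontinuous functions, they fail (Ref. 7). Uniform lower semicontinuity is usually verified through compactness, weak lower semicontinuity, Lipschitz continuity of all summands but one, or a qualification condition. None of these is available in a general nonconvex multistage program.

The closest earlier results are due to Correa, Hantoute, and Pérez-Aros (Ref. 8), where $C$ consists of the constant functions, and to Mordukhovich and Pérez-Aros (Ref. 9), who treat two-stage functionals which are convex in the second-stage variable on the nonatomic part of $\Omega$. For more stages, Dentcheva and Ruszczyński (Ref. 10) obtain exact conditions under a subregularity assumption.

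In Section 3, we prove (3) for $1<p<\infty$ and every *filtered* set $C$, i.e., every set described by a closed pointwise condition on the conditional expectations of $x$ along a finite filtration. This class covers nonanticipativity with any finite number of stages and, after a slack variable is introduced, conditional moment and chance constraints. The Lipschitz condition is replaced by a lower growth bound. The main result, Theorem 3.1, admits in addition an arbitrary closed constraint, with a weak error in its multiplier only, and contains Ref. 1, Theorem 4.2.

The proof follows the decoupling scheme of Refs. 3–4, but weak compactness is replaced by a Fatou lemma for martingales. This lemma builds on the multidimensional Fatou lemmas of Artstein and Balder (Refs. 11–12). A version for a single conditional expectation is due to Babaei, Evstigneev, and Schenk-Hoppé (Ref. 13), and the device of measurable subsequences is taken from Ref. 14.

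Section 4 concerns information constraints. For multistage programs, the result is extended to $p=1$ and $p=\infty$, provided $f$ has an integrable lower bound. We then construct a program with a linear objective and nonnested information in which all residuals are bounded away from zero in norm. Hence, a structural assumption on $C$ is unavoidable in (3), even if $C$ is a linear subspace.

Throughout, $(\Omega,\mathcal S,\mu)$ is a complete probability space; a finite measure can always be normalized. We write $L^p_n:=L^p(\Omega;\mathbb R^n)$, with norm $\|\cdot\|_p$, and $1/p+1/q=1$. Further, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $\delta_A$ is the indicator function of $A$, $\mathbb E$ is the expectation, and $t_+:=\max\{t,0\}$. Vector inequalities are understood componentwise, and $f(\cdot,x)$ stands for $s\mapsto f(s,x(s))$.

## 2. Problem Formulation and Preliminaries

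We consider (1) with $C\subset L^p_n$. It is always assumed that $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is a normal integrand (Ref. 15, Chapter 14) and that $\Gamma$ is closed-valued and measurable. A feasible $\hat x$ is a *local solution* if $f(\cdot,\hat x)$ is integrable and, for some $r>0$, one has $I_f[x]\ge I_f[\hat x]$ for all feasible $x$ with $\|x-\hat x\|_p\le r$.

For $1<p<\infty$, the only further hypothesis on $f$ will be that, for some $\ell\in L^1_1$ and $c\ge0$,

$$f(s,a)\ge-\ell(s)-c|a|^p,\quad\text{for all } s\in\Omega,\ a\in\mathbb R^n.\tag{4}$$

For $p=2$, this follows from either of the Lipschitz assumptions (A), (A)′ of Ref. 1, by comparing $f(s,a)$ with $f(s,\hat x(s))$.

In a Hilbert space, $a^*$ belongs to the proximal subdifferential $\partial_P\varphi(a)$ if $\varphi(a)$ is finite and, for some $\sigma\ge0$ and all $b$ near $a$,

$$\varphi(b)\ge\varphi(a)+\langle a^*,b-a\rangle-\sigma\|b-a\|^2.$$

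For a lower semicontinuous (lsc) function on $\mathbb R^n$, the limiting subdifferential $\partial\varphi(a)$ consists of the limits of proximal subgradients at points $a^\nu\to a$ with $\varphi(a^\nu)\to\varphi(a)$. We put $N^P_A:=\partial_P\delta_A$ and $N_A:=\partial\delta_A$. In a Banach space, the Fréchet normal cone $\hat N_A(a)$ consists of all $a^*$ such that $\langle a^*,b-a\rangle\le o(\|b-a\|)$ for $b\in A$. Subdifferentials of integrands refer to the second argument.

Fix σ-algebras $\mathcal S_1\subset\dots\subset\mathcal S_K=\mathcal S$ and put

$$\mathbb E_k:=\mathbb E[\,\cdot\,|\,\mathcal S_k],\qquad Mx:=(\mathbb E_1x,\dots,\mathbb E_Kx).$$

The last block of $Mx$ is $x$ itself.

**Definition 2.1.** A set $F\subset L^p_n$ is called *filtered* if there is a closed-valued measurable multifunction $\Theta:\Omega\rightrightarrows\mathbb R^{nK}$ such that

$$F=\{x\in L^p_n\mid (Mx)(s)\in\Theta(s),\ \text{for a.e. } s\in\Omega\}.\tag{5}$$

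Filtered sets are closed, because $M$ is continuous. They need not be convex or weakly closed.

The requirement that a component of $x$ be $\mathcal S_k$-measurable has the form (5). A constraint $\mathbb E_k\varphi(\cdot,x)\le\alpha$, with a bounded normal integrand $\varphi$, splits into the pointwise constraint $\varphi(s,x(s))\le t(s)$ and the filtered constraint $\mathbb E_kt\le\alpha$. For $\{0,1\}$-valued $\varphi$, this is a conditional chance constraint.

**Definition 2.2.** Let $\hat x$ be a local solution. A quadruple with $x_1,x_2\in L^p_n$ and $x_1^*,x_2^*\in L^q_n$ is called *$\varepsilon$-admissible* if

$$\|x_1-\hat x\|_p\le\varepsilon,\quad\|x_2-\hat x\|_p\le\varepsilon,\quad\|f(\cdot,x_1)-f(\cdot,\hat x)\|_1\le\varepsilon,\tag{6a}$$

$$x_1^*(s)\in\partial_Pf(s,x_1(s)),\quad x_2(s)\in\Gamma(s),\quad x_2^*(s)\in N^P_{\Gamma(s)}(x_2(s)),\quad\text{a.e.}\tag{6b}$$

The standard tools used below are stated in the Appendix (Section 5).

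## 3. Filtered Constraints

In this section, $1<p<\infty$. Weak limits preserve conditional expectations but destroy nonconvex pointwise constraints, while arbitrary pointwise cluster points do the opposite. We begin by constructing a limit which respects both.

### 3.1. Fatou Lemma for Martingales

**Proposition 3.1.** Let $(x^\nu)$ be bounded in $L^p_n$, and let $u^\nu\in L^1_d$ be nonnegative with $\limsup_\nu\mathbb Eu^\nu\le\bar u\in\mathbb R^d$. Then, there exist $x\in L^p_n$ and $u\in L^1_d$ such that $\mathbb Eu\le\bar u$ and, for a.e. $s$, the vector $((Mx)(s),u(s))$ is a cluster point of the sequence $((Mx^\nu)(s),u^\nu(s))$.

The proof proceeds stage by stage. A single stage is handled by a conditional Fatou lemma of the type found in Ref. 13, which we prove in the form needed here. Consider the closed convex set

$$Z:=\{(a,u)\in\mathbb R^n\times\mathbb R^d_+\mid |a|^p\le u_1\}.$$

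We write $(a,u)\preceq(a',u')$ if $a=a'$ and $u\le u'$. For a random index $\tau$, we put $z^\tau(s):=z^{\tau(s)}(s)$.

**Lemma 3.1.** Let $\mathcal G\subset\mathcal H\subset\mathcal S$ be σ-algebras, let $z^\nu:\Omega\to Z$ be integrable and $\mathcal H$-measurable, and put $b^\nu:=\mathbb E[z^\nu|\mathcal G]$. Let $\tau_1<\tau_2<\cdots$ be $\mathcal G$-measurable random indices such that $b^{\tau_j}\to b$ a.e., where $b$ is integrable and $\mathcal G$-measurable. Then, there is an integrable $\mathcal H$-measurable $z:\Omega\to Z$ such that, a.e., $\mathbb E[z|\mathcal G]\preceq b$ and $z(s)$ is a cluster point of $(z^{\tau_j}(s))_j$.

**Proof.** The sequence $\eta:=(z^{\tau_j})_j$ is an $\mathcal H$-measurable random element of the Polish space $Y:=Z^{\mathbb N}$. Let $\kappa_s$ be its regular conditional distribution given $\mathcal G$. For every nonnegative $\mathcal G\otimes\mathcal B(Y)$-measurable $h$,

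$$\mathbb E[h(\cdot,\eta)|\mathcal G](s)=\int_Yh(s,y)\,\kappa_s(dy),\quad\text{a.e.}\tag{7}$$

Denote the coordinates of $y\in Y$ by $y^j=(a^j,u^j)$. Applying (7) on the sets $\{\tau_j=\nu\}\in\mathcal G$, we see that, for a.e. $s$, all $y^j$ are $\kappa_s$-integrable and

$$\int_Y y^j\,\kappa_s(dy)=b^{\tau_j}(s)\to b(s).$$

Fix such an $s$. By the definition of $Z$, the functions $a^j$ are bounded in $L^p(\kappa_s)$, hence uniformly integrable. Theorem 5.1, applied to $(a^j,-a^j,u^j)$, yields a $\kappa_s$-integrable Borel map $\phi:Y\to Z$ with

$$\int_Y\phi\,d\kappa_s\preceq b(s),\qquad\kappa_s\{y\mid\liminf_j|y^j-\phi(y)|=0\}=1.\tag{8}$$

It remains to choose $\phi$ measurably in $s$. Let $(\phi_i)$ enumerate the simple functions with values in $\mathbb Q^{n+d}$ over a countable algebra generating $\mathcal B(Y)$. They are dense in $L^1(\kappa;\mathbb R^{n+d})$ for every Borel probability $\kappa$ on $Y$. For $\alpha\in\mathbb N^{\mathbb N}$, put $\Phi(\alpha,y):=\lim_l\phi_{\alpha_l}(y)$ if this limit exists and lies in $Z$, and $\Phi(\alpha,y):=0$ otherwise. The map $\Phi$ is Borel, and every $\kappa$-integrable map $Y\to Z$ agrees $\kappa$-a.e. with some $\Phi(\alpha,\cdot)$.

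Consider the set of pairs $(s,\alpha)$ for which $\phi=\Phi(\alpha,\cdot)$ is $\kappa_s$-integrable and satisfies (8). It belongs to $\mathcal G\otimes\mathcal B(\mathbb N^{\mathbb N})$, and almost all of its sections are nonempty. We apply Theorem 5.4 to the completion of $\mathcal G$ and modify the selection on a null set. This gives a $\mathcal G$-measurable a.e. selection $\alpha(\cdot)$.

Put $z(s):=\Phi(\alpha(s),\eta(s))$. By (7) and (8), $z$ has the cluster property and its $u$-part is integrable. Its $a$-part is then integrable because $z\in Z$, and (7), (8) give $\mathbb E[z|\mathcal G]\preceq b$. □

**Proof of Proposition 3.1.** After adjoining $|x^\nu|^p$ to $u^\nu$ as a new first component, we may assume that $z^\nu:=(x^\nu,u^\nu)$ takes values in $Z$. Passing to a subsequence, let $\mathbb Ez^\nu\to z_0$. Put $\mathcal S_0:=\{\emptyset,\Omega\}$ and $z_k^\nu:=\mathbb E_kz^\nu$ for $0\le k\le K$. By the Jensen inequality, these functions have $Z$-valued versions.

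We construct integrable $\mathcal S_k$-measurable $z_k:\Omega\to Z$ and $\mathcal S_k$-measurable indices $\tau^k_1<\tau^k_2<\cdots$ such that, a.e.,

$$z_l^{\tau^k_j}\to z_l\quad(0\le l\le k),\qquad\mathbb E_{l-1}z_l\preceq z_{l-1}\quad(1\le l\le k).\tag{9}$$

Start with $\tau^0_j:=j$. Suppose that (9) holds for $k-1$. Lemma 3.1, with $\mathcal G=\mathcal S_{k-1}$ and $\mathcal H=\mathcal S_k$, yields $z_k$ such that $\mathbb E_{k-1}z_k\preceq z_{k-1}$ and $z_k(s)$ is a cluster point of $(z_k^{\tau^{k-1}_j}(s))_j$ on an $\mathcal S_k$-measurable set of full measure.

On this set, let $j_0:=0$ and let $j_i(s)$ be the least $j>j_{i-1}(s)$ with

$$|z_k^{\tau^{k-1}_j}(s)-z_k(s)|<1/i.$$

Elsewhere, let $j_i:=i$. The indices $\tau^k_i:=\tau^{k-1}_{j_i}$ are $\mathcal S_k$-measurable. They form pointwise a subsequence of the previous ones, so (9) holds for $k$.

Finally, put $(x,u):=z_K$. Since $z_K\in Z$, we have $x\in L^p_n$. By (9) and the tower property, the first block of $z_k$ equals $\mathbb E_kx$, and $\mathbb Eu\le\bar u$. The indices $\tau^K_j(s)$ give the required cluster property. □

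### 3.2. Strong Fuzzy Optimality Conditions

Let the nonpointwise constraint be written as

$$C=\{x\in F\mid Bx\in Q\},\tag{10}$$

where $F$ is filtered, $Q\subset L^p_m$ is an arbitrary closed set, and $(Bx)(s)=B(s)x(s)$ with a bounded measurable $m\times n$ matrix function $B$.

**Theorem 3.1.** Let $1<p<\infty$, let (4) hold, and let $\hat x$ be a local solution of (1), with $C$ given by (10). Then, for every $\varepsilon>0$ and every weak neighborhood $V$ of $0$ in $L^q_m$, there exist an $\varepsilon$-admissible quadruple $(x_1,x_2,x_1^*,x_2^*)$, points $x_3\in F$, $x_4\in Q$, normals $x_3^*\in\hat N_F(x_3)$, $x_4^*\in\hat N_Q(x_4)$, and $v\in V$ such that

$$\|x_3-\hat x\|_p\le\varepsilon,\qquad\|x_4-B\hat x\|_p\le\varepsilon,\tag{11a}$$

$$\|x_1^*+x_2^*+x_3^*+B^T(x_4^*-v)\|_q\le\varepsilon.\tag{11b}$$

If $p=2$, then $x_3^*$ and $x_4^*$ can be chosen as proximal normals. In particular, if $C$ itself is filtered, one obtains

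$$\|x_1^*+x_2^*+x_3^*\|_q\le\varepsilon.\tag{12}$$

Estimate (12) is the case $F=C$, $B=0$, $Q=\{0\}$. At the other extreme, the choice $p=2$, $F=L^2_n$, $B=I$, $Q=C$ gives Ref. 1, Theorem 4.2, with (4) in place of its Lipschitz assumptions. Indeed, every weak neighborhood of $0$ contains a symmetric set of the form $V+\varepsilon\mathbb B$. If $B$ selects some components of $x$, the weak error is confined to these components.

**Proof of Theorem 3.1.** Put $\psi(a):=|a|^p$. By (4), there are $\ell_0\in L^1_1$ and $c_0\ge0$ such that

$$g_1(s,a):=f(s,a)+\ell_0(s)+c_0\psi(a-\hat x(s))\ge0.$$

Let $g_2(s,a):=\delta_{\Gamma(s)}(a)$ and $\gamma:=I_{g_1}[\hat x]$. For some $r>0$,

$$I_{g_1}[x]\ge\gamma,\quad\text{for all feasible } x \text{ with } \|x-\hat x\|_p\le r.\tag{13}$$

Choose a finite-dimensional subspace $W\subset L^p_m$ containing $B\hat x$, and $\delta_0>0$, such that

$$\{v\in L^q_m\mid|\langle v,h\rangle|\le\delta_0\|h\|_p\ \text{ for all } h\in W\}\subset V.\tag{14}$$

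Let $X$ be the set of all

$$\pi=(y_1,y_2,x,z,w)\in L^1_n\times L^1_n\times F\times Q\times W,\quad\text{with } \|x-\hat x\|_p\le r.$$

We equip $X$ with the complete metric $D$ given by the sum of the $L^1$ distances in $y_1,y_2$ and the $L^p$ distances in $x,z,w$. For $\nu\in\mathbb N$, define

$$J_\nu(\pi):=\sum_{i=1}^2\big(I_{g_i}[y_i]+\nu I_\psi[x-y_i]\big)+\nu I_\psi[Bx-z]+\nu I_\psi[Bx-w].$$

All integrands are nonnegative, so $J_\nu$ is lsc by the classical Fatou lemma. At $\hat\pi:=(\hat x,\hat x,\hat x,B\hat x,B\hat x)$, its value is $\gamma$.

*Step 1. We claim that $\inf_XJ_\nu\to\gamma$.* The infima are nondecreasing in $\nu$. If the claim fails, there are $\gamma'<\gamma$ and $\pi^\nu\in X$ with $J_\nu(\pi^\nu)\le\gamma'$ for all $\nu$. Then $y_2^\nu(s)\in\Gamma(s)$ a.e., and the differences $x^\nu-y_i^\nu$, $Bx^\nu-z^\nu$, $Bx^\nu-w^\nu$ tend to $0$ in $L^p$.

The sequence $(w^\nu)$ is bounded in $W$. Along a subsequence, $w^\nu$, $Bx^\nu$, and $z^\nu$ therefore converge in norm to a common limit $\bar w\in Q$. We may assume also that $x^\nu-y_i^\nu\to0$ and $Bx^\nu\to\bar w$ a.e.

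Apply Proposition 3.1 to $x^\nu$ and

$$u^\nu:=\big(g_1(\cdot,y_1^\nu),\,|x^\nu-\hat x|^p\big),\qquad\bar u:=(\gamma',r^p).$$

We obtain $(x,u)$ such that, for a.e. $s$, one has $(Mx^\nu)(s)\to(Mx)(s)$ and $u^\nu(s)\to u(s)$ along a subsequence depending on $s$. Along it, $x^\nu(s)$, $y_1^\nu(s)$, and $y_2^\nu(s)$ all tend to $x(s)$. Since $\Theta(s)$ and $\Gamma(s)$ are closed and $g_1(s,\cdot)$ is lsc,

$$(Mx)(s)\in\Theta(s),\qquad x(s)\in\Gamma(s),\qquad B(s)x(s)=\bar w(s),$$

$$g_1(s,x(s))\le u_1(s),\qquad|x(s)-\hat x(s)|^p=u_2(s).$$

Thus $x$ is feasible, $\|x-\hat x\|_p\le r$, and $I_{g_1}[x]\le\gamma'$. This contradicts (13).

*Step 2. Approximate minimizers.* Choose positive numbers $\delta_\nu\to0$ with $\gamma\le\inf_XJ_\nu+\delta_\nu^2$. By Theorem 5.2, there are $\pi^\nu\in X$ such that $J_\nu(\pi^\nu)\le\gamma$, $D(\pi^\nu,\hat\pi)\le\delta_\nu$, and

$$\pi^\nu\ \text{ minimizes }\ J_\nu+\delta_\nu D(\cdot,\pi^\nu)\ \text{ on } X.\tag{15}$$

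Hence $x^\nu\to\hat x$ and $z^\nu\to B\hat x$ in $L^p$. Since $I_\psi[x^\nu-y_i^\nu]\le\gamma/\nu$, also $y_i^\nu\in L^p_n$ and $y_i^\nu\to\hat x$ in $L^p$.

Put $\Delta^\nu:=g_1(\cdot,\hat x)-g_1(\cdot,y_1^\nu)$. The functions $\Delta^\nu_+$ are dominated by $g_1(\cdot,\hat x)$ and tend to $0$ in measure by lower semicontinuity. As $\mathbb E\Delta^\nu\ge0$, it follows that $\|\Delta^\nu\|_1\le2\mathbb E\Delta_+^\nu\to0$. Consequently,

$$\|f(\cdot,y_1^\nu)-f(\cdot,\hat x)\|_1\to0.$$

From now on, $\nu$ is so large that $\delta:=\delta_\nu<\min\{r,\delta_0\}$, and we omit the superscript $\nu$. Define the $L^q$ functions

$$\xi_i:=\nu\nabla\psi(x-y_i),\qquad\zeta:=\nu\nabla\psi(Bx-z),\qquad v:=-\nu\nabla\psi(Bx-w),$$

$$\theta_1:=c_0\nabla\psi(y_1-\hat x),\qquad\theta_2:=0.$$

Note that $\|\theta_1\|_q=c_0p\|y_1-\hat x\|_p^{p-1}\to0$ as $\nu\to\infty$.

*Step 3. Variation of $y_1$ and $y_2$.* By (15), $y_i$ minimizes over $L^1_n$, with a finite value, the integral functional with the normal integrand

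$$(s,a)\mapsto g_i(s,a)+\nu\psi(x(s)-a)+\delta|a-y_i(s)|.$$

By the interchange of minimization and integration (Ref. 15, Theorem 14.60), $y_i(s)$ minimizes this integrand for a.e. $s$. The Fermat rule and the sum rule with locally Lipschitz summands (Ref. 15, 10.1 and 10.10) give, a.e.,

$$\xi_1(s)-\theta_1(s)\in\partial f(s,y_1(s))+\delta\mathbb B,\qquad\xi_2(s)-\theta_2(s)\in N_{\Gamma(s)}(y_2(s))+\delta\mathbb B.$$

Lemma 5.1 provides measurable functions $x_i,x_i^*$, $i=1,2$, which satisfy (6b) and, a.e.,

$$|x_i-y_i|\le\delta,\qquad|f(\cdot,x_1)-f(\cdot,y_1)|\le\delta,\qquad|x_i^*-\xi_i+\theta_i|\le2\delta.\tag{16}$$

In particular, $x_i\in L^p_n$ and $x_i^*\in L^q_n$.

*Step 4. Variation of $x$, $z$, and $w$.* The functional $I_\psi=\|\cdot\|_p^p$ is convex and continuously Fréchet differentiable on $L^p$, and the constraint $\|x-\hat x\|_p\le r$ is inactive. We apply Theorem 5.3 to (15), once in the variable $x$ and once in the variable $z$. This yields $x_3\in F$ and $x_4\in Q$, within distance $\delta$ of $x$ and $z$, respectively, and normals $x_3^*,x_4^*$ of the asserted type with

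$$\|\xi_1+\xi_2+B^T(\zeta-v)+x_3^*\|_q\le2\delta,\qquad\|x_4^*-\zeta\|_q\le2\delta.\tag{17}$$

Varying $w$ in (15) gives $|\langle v,h\rangle|\le\delta\|h\|_p$ for all $h\in W$, so $v\in V$ by (14).

By (16) and (17), the left-hand side of (11b) does not exceed

$$(6+2\|B\|)\delta+\|\theta_1\|_q,$$

where $\|B\|$ is the operator norm. This bound tends to $0$ as $\nu\to\infty$. In view of Step 2, relations (6a) and (11) hold for large $\nu$. □

For a filtered set, the normal $x_3^*$ can be replaced by pointwise objects as well.

**Corollary 3.1.** Let $1<p<\infty$, let (4) hold, and let $\hat x$ be a local solution of (1), where $C$ is the filtered set (5). Then, for every $\varepsilon>0$, there exist an $\varepsilon$-admissible quadruple and functions $y\in L^p_{nK}$, $y^*=(y_1^*,\dots,y_K^*)\in L^q_{nK}$ such that

$$\|y-M\hat x\|_p\le\varepsilon,\qquad y(s)\in\Theta(s),\quad y^*(s)\in N^P_{\Theta(s)}(y(s)),\quad\text{a.e.},$$

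$$\Big\|x_1^*+x_2^*+\sum_{k=1}^K\mathbb E_ky_k^*\Big\|_q\le\varepsilon.\tag{18}$$

**Proof.** The pair $(\hat x,M\hat x)$ locally minimizes $I_f[x]$ subject to

$$(x(s),y(s))\in\Gamma(s)\times\Theta(s)\ \text{ a.e.},\qquad y=Mx.$$

The graph of $M$ is a filtered linear subspace of $L^p_{n+nK}$. Its Fréchet normal cone at any point is its annihilator, which is the kernel of the operator

$$\Lambda(x^*,y^*):=x^*+\sum_k\mathbb E_ky_k^*,\qquad\|\Lambda\|\le K+1.$$

Use (12) for this problem with the tolerance $\varepsilon/(K+1)$. The proximal subgradients of the integrand have a vanishing $y$-component, and proximal normals to a product are pairs of proximal normals. Applying $\Lambda$ to the residual, we obtain (18). □

Unlike (2), estimate (18) admits a limiting version as soon as the multipliers stay bounded. This additional hypothesis plays the role of a constraint qualification.

**Corollary 3.2.** In Corollary 3.1, suppose that the functions $x_1^*,x_2^*,y^*$ can be chosen bounded in $L^q$ along some sequence $\varepsilon_\nu\to0$. Then, there exist $L^q$ functions $\bar x_1^*,\bar x_2^*,\bar y^*$ such that, a.e.,

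$$\bar x_1^*(s)\in\partial f(s,\hat x(s)),\qquad\bar x_2^*(s)\in N_{\Gamma(s)}(\hat x(s)),\qquad\bar y^*(s)\in N_{\Theta(s)}((M\hat x)(s)),$$

$$\bar x_1^*+\bar x_2^*+\sum_k\mathbb E_k\bar y_k^*=0.$$

**Proof.** Pass to a subsequence along which the points $x_1,x_2,y$, the values $f(\cdot,x_1)$, and the residuals in (18) converge a.e. Apply Proposition 3.1, with the exponent $q$ and $u^\nu=0$, to the triples $(x_1^*,x_2^*,y^*)$. For a.e. $s$, these triples and all their conditional expectations converge at $s$, along a common subsequence, to those of the limit $(\bar x_1^*,\bar x_2^*,\bar y^*)$. This gives the equation. The inclusions follow from the definition of limiting subgradients and normals. □

## 4. Information Constraints

### 4.1. Multistage Stochastic Programs

Split $x$ into stage decisions $x=(x_{(1)},\dots,x_{(K)})$ and put

$$Px:=(\mathbb E_1x_{(1)},\dots,\mathbb E_Kx_{(K)}),\qquad C:=\{x\in L^p_n\mid x=Px\}.\tag{19}$$

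On every Lebesgue space, $P$ is a projection of norm at most $K$, and $\langle Px^*,x\rangle=\langle x^*,Px\rangle$. For this set $C$, the nonreflexive spaces can be treated too.

**Theorem 4.1.** Let $1\le p\le\infty$ and let $\hat x$ be a local solution of (1), with $C$ given by (19). Suppose that one of the following holds:

(i) $1<p<\infty$ and (4) is satisfied;

(ii) $p=1$ and $f(s,a)\ge-\ell(s)$ for all $s,a$, with $\ell$ integrable;

(iii) $p=\infty$ and, for some $r>0$ and integrable $\ell$, one has $f(s,a)\ge-\ell(s)$ whenever $|a-\hat x(s)|\le r$.

Then, for every $\varepsilon>0$, there is an $\varepsilon$-admissible quadruple with

$$\|P(x_1^*+x_2^*)\|_q\le\varepsilon.\tag{20}$$

**Proof.** (i) The set $C$ is a filtered subspace whose annihilator is the kernel of $P$. Use (12) with the tolerance $\varepsilon/K$ and apply $P$.

(ii) We repeat the proof of Theorem 3.1 with $F=C$, without the variables $z,w$, and with

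$$\psi(a):=\sqrt{1+|a|^2}-1,\qquad\ell_0:=\ell,\qquad c_0:=0.$$

By the Jensen inequality, $I_\psi[h]\ge(1+\|h\|_1^2)^{1/2}-1$. Hence $x^\nu-y_i^\nu\to0$ in $L^1$ in Steps 1 and 2.

In Step 1, apply Proposition 3.1, with the exponent $2$, to the bounded functions $\arctan x^\nu\in C$ (taken componentwise) and to

$$u^\nu:=(g_1(\cdot,y_1^\nu),|x^\nu-\hat x|),\qquad\bar u:=(\gamma',r).$$

Let $(\tilde x,u)$ be the resulting pair. The cluster property gives $\tilde x=P\tilde x$. For a.e. $s$, the points $x^\nu(s)$ are bounded along the corresponding subsequence, because $u_2(s)<\infty$. They converge therefore to $x(s):=\tan\tilde x(s)$. Thus $\|x-\hat x\|_1\le r$ and $x\in C$, and the contradiction follows as before.

Steps 2 and 3 are unchanged, with $\theta_i=0$ and $\xi_i\in L^\infty_n$. In Step 4, differentiate along $x+tPh$, $h\in L^1_n$, which is permitted by dominated convergence. From (15),

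$$|\langle\xi_1+\xi_2,Ph\rangle|\le\delta\|Ph\|_1\le K\delta\|h\|_1.$$

Together with (16), this gives $\|P(x_1^*+x_2^*)\|_\infty\le5K\delta$.

(iii) Decrease $r$ so that $r\le\varepsilon/2$ and $\hat x$ is optimal within the $L^\infty$ distance $r$. Put $g_1(s,a):=f(s,a)+\ell(s)$ for $|a-\hat x(s)|\le r$, and $g_1(s,a):=+\infty$ otherwise. Define $g_2$ and $\gamma$ as before, let $\psi:=|\cdot|^2$, and introduce the barrier

$$\beta(\lambda):=\frac{(2\lambda-1)_+^2}{1-\lambda}\quad(0\le\lambda<1),\qquad\beta(\lambda):=+\infty\quad(\lambda\ge1).$$

It is nondecreasing, is $C^1$ on $[0,1)$, and vanishes on $[0,1/2]$. Let $X$ consist of all $(y_1,y_2,x,t)\in L^1_n\times L^1_n\times L^2_n\times[r/2,r]$ with $x=Px$, equipped with the sum metric. Put $\hat\pi:=(\hat x,\hat x,\hat x,r/2)$ and

$$J_\nu:=\sum_{i=1}^2\Big(I_{g_i}[y_i]+\nu I_\psi[x-y_i]+\mathbb E\,\beta(|y_i-\hat x|/t)\Big).$$

Again, $J_\nu$ is lsc and $J_\nu(\hat\pi)=\gamma$.

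In Step 1, the functions $x^\nu$ are bounded in $L^2$, since $|y_1^\nu-\hat x|\le r$. Proposition 3.1, with $u^\nu:=g_1(\cdot,y_1^\nu)$, gives $x=Px$ such that $x(s)\in\Gamma(s)$ a.e. and $I_{g_1}[x]\le\gamma'$. The last inequality forces $\|x-\hat x\|_\infty\le r$, and so contradicts local optimality.

Step 2 gives (15), the $L^1$ convergence of $f(\cdot,y_1^\nu)$ to $f(\cdot,\hat x)$, and $t^\nu\to r/2$. Fix a large $\nu$, so that $t<r$, and put $\lambda_i:=|y_i-\hat x|/t$. Then $\lambda_i<1$ a.e. Therefore, $g_1(s,\cdot)=f(s,\cdot)+\ell(s)$ near $y_1(s)$, and $a\mapsto\beta(|a-\hat x(s)|/t)$ is $C^1$ near $y_i(s)$. Let $\theta_i(s)$ be its gradient at $y_i(s)$, so that $|\theta_i|=\beta'(\lambda_i)/t$. Step 3 yields (6b) and (16) with these $\theta_i$.

Replacing $t$ by $t+\tau$ in (15), with small $\tau>0$, we get

$$\sum_i\mathbb E\,\frac{\beta(\lambda_i)-\beta(\lambda_it/(t+\tau))}{\tau}\le\delta.$$

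The integrands are nonnegative. As $\tau\downarrow0$, they converge to $\lambda_i\beta'(\lambda_i)/t\ge|\theta_i|/2$. By the Fatou lemma, $\|\theta_1\|_1+\|\theta_2\|_1\le2\delta$.

Finally, $\xi_i\in L^2_n$, and variation of $x$ gives $\|P(\xi_1+\xi_2)\|_2\le\delta$. From (16), we conclude that $x_i^*\in L^1_n$ and

$$\|x_i-\hat x\|_\infty\le r+\delta,\qquad\|P(x_1^*+x_2^*)\|_1\le(1+6K)\delta.$$

In cases (ii) and (iii), it remains to take $\nu$ large. □

**Remark 4.1.** Let $p=2$ and put $x_3:=\hat x$, $x_3^*:=P(x_1^*+x_2^*)-x_1^*-x_2^*$. Then $Px_3^*=0$, and (20) becomes (3). The remaining assertions of Ref. 1, Theorems 4.4 and 4.5, come from pointwise estimates of $N^P_{\Gamma(s)}(x_2(s))$. Both theorems hold therefore with $V$ replaced by $\varepsilon\mathbb B$. For $p=\infty$, the multipliers in Theorem 4.1 are integrable functions, although no recourse assumption is made.

### 4.2. Nonnested Information

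We show now that (3) can fail if the σ-algebras are not nested. The construction forces the signs of any better decision to solve a discrete Tsirelson equation (see Ref. 16) which has no solution on the given probability space. At the same time, every linearization of the constraints admits a bounded descent direction.

**Theorem 4.2.** There exist a complete probability space, sub-σ-algebras $\mathcal G_1=\{\emptyset,\Omega\}$, $\mathcal G_2$, $\mathcal G_3$, and a measurable multifunction $\Gamma:\Omega\rightrightarrows\mathbb R^3$, whose values are unions of three convex polyhedra, with the following property. For $1\le p\le\infty$, consider (1) with

$$I_f[x]=-\mathbb Ex_{(1)},\qquad C=\{x\in L^p_3\mid x_{(k)}\text{ is }\mathcal G_k\text{-measurable},\ k=1,2,3\}.$$

Then:

(i) $\hat x=0$ is a global solution.

(ii) Let $x_1^*,x_2^*\in L^q_3$ satisfy (6b) for some measurable $x_1,x_2$, and let $x_3^*\in L^q_3$ annihilate $C$. Then the residual $R:=x_1^*+x_2^*+x_3^*$ satisfies $\|R\|_q\ge\|R\|_1\ge1/\sqrt3$.

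(iii) If $1<p<\infty$, no sequence of such residuals with $\|x_2^\nu\|_p\to0$ converges weakly to $0$.

**Proof.** Let $\Omega:=\{1,2,\dots\}\times[0,1)$, where the level $\{j\}\times[0,1)$ carries $2^{-j}$ times the Lebesgue measure. Put

$$T\omega:=2\omega\bmod1,\qquad S(j,\omega):=(j+1,T\omega).$$

Let $\rho(\omega):=1$ for $\omega<1/2$ and $\rho(\omega):=-1$ otherwise. Since $T$ preserves the Lebesgue measure, $\mu(S^{-1}A)\le2\mu(A)$ for all measurable $A$.

Let $\mathcal G_2$ consist of the measurable sets $A$ with $1_A=1_A\circ S$ a.e. on the odd levels. Define $\mathcal G_3$ in the same way with the even levels. We name the coordinates of $x$ as $(a,v,w)$ on the odd levels and as $(a,w,v)$ on the even levels. This renaming is a pointwise isometry, and all triples below are listed in the order $(a,v,w)$. Then $x\in C$ means that

$$a\text{ is constant},\qquad v=w\circ S,\quad\text{a.e.}$$

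Define

$$\Gamma(j,\omega):=\{(a,v,w)\mid |w|=(a-1/j)_+,\ \ w\,(w+\rho(\omega)v)\ge0\}.$$

This set is the union of the polyhedron $\{a\le1/j,\ w=0\}$ and the two polyhedra

$$\Gamma_e(j,\omega):=\{(a,v,w)\mid ew=a-1/j\ge0,\ \ e(w+\rho(\omega)v)\ge0\},\qquad e=\pm1.$$

(i) The point $0$ is feasible. Suppose that some feasible point has $a>0$. On each level $j>1/a$, we have a.e.

$$0<|w|=a-1/j<a-1/(j+1)=|v|.$$

The inequality $w(w+\rho v)\ge0$ then forces $w$ and $\rho v$ to have the same sign. Hence the functions $\sigma_j:=\operatorname{sign}w(j,\cdot)$ satisfy

$$\sigma_j=\rho\cdot(\sigma_{j+1}\circ T),\quad\text{a.e., for all } j>1/a.$$

In particular, each of them has integral zero over $[0,1)$. By iteration, on a dyadic interval of length $2^{-N}$, one has $\sigma_j=\pm\sigma_{j+N}\circ T^N$ with a fixed sign, and $T^N$ maps this interval affinely onto $[0,1)$. Thus $\sigma_j$ has integral zero over every dyadic interval. It vanishes therefore a.e., which contradicts $|\sigma_j|=1$. So $a\le0$ at every feasible point.

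(ii) Write $x_2=(a,v,w)$, where $a$ need not be constant. Define a measurable function $e$ by

$$e:=\begin{cases}0,&\text{if } a<1/j,\\ \operatorname{sign}w,&\text{if } a>1/j,\\ 1,&\text{if } a=1/j,\ \rho v\ge0,\\ -1,&\text{if } a=1/j,\ \rho v<0,\end{cases}$$

and put $h:=(1,e\circ S,e)$. Then $h\in C$ and $|h|\le\sqrt3$.

We claim that, for a.e. $s$, one has $x_2(s)+th(s)\in\Gamma(s)$ for all small $t>0$. This is clear if $e(s)=0$. Otherwise, $x_2(s)\in\Gamma_{e(s)}(s)$. Along $h(s)$, both $e(s)w$ and $a-1/j$ grow at the rate $1$, while $e(s)(w+\rho v)$ changes at the rate

$$1+e(s)\rho(\omega)e(Ss)\ge0.$$

The whole ray remains thus in $\Gamma_{e(s)}(s)$, and the claim follows.

Consequently, $\langle x_2^*(s),h(s)\rangle\le0$ a.e. Since $x_1^*=(-1,0,0)$ and $\langle x_3^*,h\rangle=0$, we obtain

$$\langle R,h\rangle\le-1,\tag{21}$$

which proves (ii).

(iii) If $\|x_2^\nu\|_p\to0$, the measure of the set $\{(j,\omega)\mid a^\nu(j,\omega)\ge1/j\}$ tends to $0$. Hence $e^\nu$ and $e^\nu\circ S$ tend to $0$ in $L^p$, and $h^\nu\to(1,0,0)$ in norm. If $R^\nu$ converged weakly to $0$, then $\langle R^\nu,h^\nu\rangle\to0$, contrary to (21). □

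**Remark 4.2.** Theorem 4.2 shows that the term $v$ in (11b) cannot be deleted, even when $Q$ is a linear subspace. It shows also that the weak neighborhoods in Ref. 1, Theorem 4.2, cannot in general be replaced by weakly convergent sequences. We do not claim that the filtered sets are the only sets for which (3) holds.

## 5. Appendix

We collect four known results and a routine consequence of the last one.

**Theorem 5.1.** See Ref. 12. On a finite measure space, let $z^\nu$ be integrable $\mathbb R^d$-valued functions whose negative parts are uniformly integrable and whose integrals converge to $b\in\mathbb R^d$. Then, there is an integrable $z$ such that $\int z\le b$ and $z(s)$ is a cluster point of $(z^\nu(s))$ for a.e. $s$.

**Theorem 5.2.** See Ref. 17. Let $(X,D)$ be a complete metric space, let $J:X\to[0,\infty]$ be lsc, and let $J(\hat\pi)\le\inf J+\delta^2<\infty$, where $\delta>0$. Then, there is $\pi\in X$ which minimizes $J+\delta D(\cdot,\pi)$ and satisfies $J(\pi)\le J(\hat\pi)$ and $D(\pi,\hat\pi)\le\delta$.

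The next statement is the fuzzy sum rule for a locally Lipschitz function and an indicator function, combined with the continuity of $\nabla\varphi$. See Ref. 18, Theorem 2.33, and, for the proximal version, Ref. 19, Chapter 1, Theorem 8.3.

**Theorem 5.3.** Let $A$ be a closed subset of a reflexive Banach space, let $\varphi$ be convex and continuously Fréchet differentiable, and let $\delta>0$. If $\bar z$ is a local minimizer of $\varphi+\delta\|\cdot-\bar z\|$ on $A$, then there are $z\in A$ and $z^*\in\hat N_A(z)$ with

$$\|z-\bar z\|\le\delta,\qquad\|\nabla\varphi(\bar z)+z^*\|\le2\delta.$$

In a Hilbert space, one can take $z^*\in N^P_A(z)$.

**Theorem 5.4.** See Ref. 20, Theorem III.22. Let $(\Omega,\mathcal S,\mu)$ be complete and let $Y$ be a Polish space. If almost all sections of $G\in\mathcal S\otimes\mathcal B(Y)$ are nonempty, then there is a measurable $y:\Omega\to Y$ with $(s,y(s))\in G$ a.e.

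**Lemma 5.1.** Let $g$ be a normal integrand with values in $\mathbb R\cup\{+\infty\}$, let $\delta>0$, and let $y,\xi$ be measurable with $\xi(s)\in\partial g(s,y(s))+\delta\mathbb B$ a.e. Then, there are measurable $x,x^*$ such that, a.e., $x^*(s)\in\partial_Pg(s,x(s))$ and

$$|x-y|\le\delta,\qquad|g(\cdot,x)-g(\cdot,y)|\le\delta,\qquad|x^*-\xi|\le2\delta.$$

**Proof.** For a.e. $s$, a suitable pair of vectors exists by the definition of $\partial g$. Let $(b_i(s),\alpha_i(s))$, $i\in\mathbb N$, be a Castaing representation of $\operatorname{epi}g(s,\cdot)$. Then $a^*\in\partial_Pg(s,a)$ if and only if $g(s,a)<\infty$ and there is $j\in\mathbb N$ such that

$$\alpha_i(s)\ge g(s,a)+\langle a^*,b_i(s)-a\rangle-j|b_i(s)-a|^2$$

for all $i$ with $|b_i(s)-a|<1/j$. Since $g$ is jointly measurable, the suitable triples $(s,a,a^*)$ form a set in $\mathcal S\otimes\mathcal B(\mathbb R^{2n})$, and Theorem 5.4 applies. □
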